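\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\diag}{diag}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Agnostic PAC Learning with the Exact Leading Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the best hypothesis in a class of VC-dimension $d$ has error $\tau$. Hanneke, Larsen and Zhivotovskiy gave a learner whose excess error from $n$ samples has the optimal order unless $\tau$ is very small. Mathiasen, Qian and Zhivotovskiy then obtained the optimal order for every $\tau$, with the constant $7\cdot10^8$.

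We determine the leading term exactly. In the worst case over classes, and up to lower-order terms, the optimal excess error at level $\tau$ is $2\tau$ times the optimal excess error of unrestricted agnostic learning from $2\tau n$ samples. As a consequence, we obtain a learner that is not given $\tau$ and has error at most
\[
\tau+3.5\sqrt{\tau d/n}+2.01\sqrt{\tau\ln(1/\delta)/n}+O\big((d+\ln(1/\delta))/n\big)
\]
with probability $1-\delta$. Here $2.01$ can be replaced by any number above $2$, and by none below. For every individual VC class, we also identify the exact asymptotic constant as the value of a Gaussian decision problem.
\end{abstract}

\section{Introduction}
In the PAC model of binary classification~\cite{valiant,vc}, a learner sees a set $S$ of $n$ independent examples from an unknown distribution $\cD$ on $\cX\times\{-1,1\}$. It outputs a classifier $h_S:\cX\to\{-1,1\}$, which is judged by its error $\er_\cD(h_S)=\Pr_{(x,y)\sim\cD}[h_S(x)\ne y]$. The benchmark is $\opt_\cH(\cD)=\inf_{h\in\cH}\er_\cD(h)$, where $\cH$ is a known class of VC-dimension $d\ge1$. We call $\er_\cD(h_S)-\opt_\cH(\cD)$ the \emph{excess error}. Learners may use random bits, and they may be \emph{improper}, meaning that $h_S$ need not lie in $\cH$.

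\paragraph{Realizable setting.}
When $\opt_\cH(\cD)=0$, the best error achievable with probability $1-\delta$ has order $(d+\ln(1/\delta))/n$. Hanneke~\cite{hanneke} gave the first learner attaining this rate. Bagging~\cite{larsen} and a majority of three consistent hypotheses~\cite{rz} are now known to attain it too.

\paragraph{Agnostic setting.}
Let $\tau=\opt_\cH(\cD)$. The classical lower bound on the excess error~\cite[Chapter 14]{dgl} has order $\sqrt{\tau(d+\ln(1/\delta))/n}+(d+\ln(1/\delta))/n$. Hanneke, Larsen and Zhivotovskiy~\cite{hlz} showed that proper learners, including Empirical Risk Minimization (ERM), can miss this bound by a factor $\sqrt{\ln(1/\tau)}$. Their main theorem gives an improper learner with error
\[
\tau+O\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{n}}+\frac{\ln^5(n/d)(d+\ln(1/\delta))}{n}\right).
\]
Asilis, H{\o}gsgaard and Velegkas~\cite{ahv} removed the factor $\ln^5(n/d)$ at the price of replacing the first $\tau$ by $2.1\tau$. The strongest result to date pays no such price.

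\begin{theorem}[Mathiasen, Qian and Zhivotovskiy~\cite{mqz}]\label{thm:mqz}
There is a learner that, for every $\cD$ and every $0<\delta\le1/2$, satisfies with probability at least $1-\delta$
\[
\er_\cD(h_S)\le\tau+7\cdot10^8\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right).
\]
\end{theorem}

This settles the order of the excess error and leaves its leading term open. The closest exact result we know is that of Kontorovich and Pinelis~\cite{kp}. For the class of all labelings of $d$ points, with no restriction on $\tau$, they showed that the minimax expected excess error is asymptotic to $0.16997\ldots\cdot\sqrt{d/n}$.

\paragraph{Our Contributions.}
Let $\eps_\cH(n,\delta;\tau)$ be the infimum of those $\eps\ge0$ for which some learner, given $n$ examples from any $\cD$ with $\opt_\cH(\cD)\le\tau$, has excess error at most $\eps$ with probability at least $1-\delta$. Write $\eps_\cH(n,\delta)=\eps_\cH(n,\delta;1)$ for the unrestricted problem. Call a nonempty class \emph{anchored} if all its members predict the same label at some point.

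Our first two theorems express the restricted problem through the unrestricted one. In both, $\cH$ has VC-dimension $d$ and
\[
0<\tau\le\tfrac12,\qquad 0<\zeta\le\delta<1,\qquad \Lambda=d+\ln(1/\zeta),\qquad M=\lceil2\tau n\rceil .
\]
The parameter $\zeta$ is a slack in the failure probability. Hidden constants are universal unless we say otherwise.

\begin{theorem}\label{thm:lower}
For every anchored $\cF\subseteq\cH$,
\[
\eps_\cH(n,\delta;\tau)\ \ge\ 2\tau\,\eps_\cF(M,\delta+\zeta)-O(\Lambda/n).
\]
\end{theorem}

Our main result is the matching upper bound.

\begin{theorem}\label{thm:upper}
For every class $\cH$,
\[
\eps_\cH(n,\delta+\zeta;\tau)\ \le\ 2\tau\,\eps_\cH(M,\delta)+O\left(\tau^{2/5}(\Lambda/n)^{3/5}+\Lambda/n\right).
\]
Moreover, for each $0<p<1$, a single learner that is not given $\tau$ attains this bound for all $\tau$, with the remainder replaced by $O(p\sqrt{\tau\Lambda/n}+p^{-4}\Lambda/n)$.
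\end{theorem}

The first remainder is $o(\sqrt{\tau\Lambda/n})$ as soon as $\tau n/\Lambda\to\infty$, however slowly. So for anchored classes the two theorems have the same leading term, up to the slack $\zeta$. The same holds for the worst case over classes of VC-dimension $d$, because adding a point where all hypotheses predict $1$ preserves $d$ and cannot make learning easier.

The upper bound is a reduction that accepts any agnostic learner as a subroutine. With ERM it gives explicit coefficients.

\begin{theorem}\label{thm:explicit}
For every $\cH$ of VC-dimension $d$, every $n$ and all $0<\delta,p<1$, there is a learner that, for every $\cD$, satisfies with probability at least $1-\delta$
\[
\er_\cD(h_S)\le\tau+3.5\sqrt{\frac{\tau d}{n}}+(2+p)\sqrt{\frac{\tau\ln(1/\delta)}{n}}+O\left(\frac{d+\ln(1/\delta)}{p^4n}\right),
\]
where $\tau=\opt_\cH(\cD)$. No such bound holds with a number below $2$ in place of $2+p$, whatever the other constants are.
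\end{theorem}

Finally, we find the exact constant for every class, anchored or not. Section~\ref{sec:constant} defines a nonincreasing function $\kappa_\cH(\delta)$ through a Gaussian decision problem that involves neither $n$ nor $\tau$. It is finite, and it is positive when $|\cH|\ge3$ and $\delta<1/2$.

\begin{theorem}\label{thm:constant}
Let $\cH$ have finite VC-dimension, and let $\delta\in(0,1)$ be a continuity point of $\kappa_\cH$, which excludes at most countably many values. If $n\tau_n\to\infty$ and $\limsup\tau_n<1/2$, then
\[
\eps_\cH(n,\delta;\tau_n)=\big(\kappa_\cH(\delta)+o(1)\big)\sqrt{2\tau_n/n}.
\]
\end{theorem}

Our gain over Theorem~\ref{thm:mqz} is in the leading term. When $\tau=O((d+\ln(1/\delta))/n)$ we only match its order. Our learner also uses $\delta$ and random bits, whereas the learner of~\cite{mqz} needs neither.

\subsection{Proof Overview}

\paragraph{New algorithm.}
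We spend a small fraction of the sample to find a region $A$ of mass at most about $2\tau$, and a classifier whose excess error outside $A$ is of lower order. An ordinary agnostic learner then handles $A$, where it has about $2\tau n$ examples.

Removing disagreement regions one at a time, and learning separately on their union, is the central idea of~\cite{hlz}; see also~\cite{bz}. We use a different removal rule. We fix one nearly optimal classifier, and remove a region only if this classifier errs on almost half of it. The removed mass is then at most about $2\tau$. The same factor appears in Holenstein's sharp form~\cite{holenstein} of Impagliazzo's hard-core lemma~\cite{impagliazzo}, which Feldman~\cite{feldman} connected to agnostic boosting.

Applied directly to $\cH$, such an argument loses powers of $\ln(n/d)$, and these swamp the leading term for small $\tau$. We therefore first replace $\cH$ by a finite list whose log-size is about $d\ln(\tau n/d)$. The list need not contain a classifier close to the best hypothesis. It only needs one that rarely errs where the best hypothesis is correct. To build it, we run a crude learner on many relabelings of a sample, a device of Hopkins, Kane, Lovett and Mahajan~\cite{hklm}. The new point is that only $O(\tau n)$ examples ever have their labels varied.

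\paragraph{Lower bound and exact constant.}
As in~\cite[Chapter 14]{dgl}, we put most of the mass on one noiseless point. We embed an arbitrary learning problem in the remaining mass $2\tau$. For Theorem~\ref{thm:constant}, we show that the hypotheses that matter nearly agree outside $A$, so any bounded number of them form an anchored class. Finite classes are then analyzed with Le Cam's method of limit experiments~\cite{vdv}.

\section{An Agnostic PAC Learner with Optimal Leading Term}\label{sec:upper}
This section proves Theorem~\ref{thm:upper} and the upper bound in Theorem~\ref{thm:explicit}.

For a classifier $h$, let $E_h=\{(x,y):h(x)\ne y\}$. We write $\cD(E)$ for the probability of an event $E$, and $S(E)$ for the fraction of a sample $S$ that lies in $E$. A set $A\subseteq\cX$ is identified with the event $A\times\{-1,1\}$. When used as a classifier, it predicts $1$ exactly on $A$. We make the customary measurability assumptions.

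\paragraph{Tools.}
We use four known facts. In them, $S\sim\cD^m$ and $\Lambda=d+\ln(1/\zeta)$, and each probabilistic claim holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(F1)] For each class of VC-dimension at most $d$ there is a learner, which we call \textsc{Crude}, with error $O(\opt(\cD)+\Lambda/m)$. This follows from~\cite[Theorem 1.1]{ahv}, and also from Theorem~\ref{thm:mqz}.
\item[(F2)] For a family of events of VC-dimension $O(d)$, we have $\sup_E|S(E)-\cD(E)|=O(\sqrt{\Lambda/m})$. If every event has probability at most $r\le1$, this supremum is also
\[
O\left(\sqrt{\frac{r(d\ln(e/r)+\ln(1/\zeta))}{m}}+\frac{d\ln(e+m/d)+\ln(1/\zeta)}{m}\right).
\]
See~\cite{lls} and~\cite[Theorem 1]{hlz}. In particular, $\eps_\cH(m,\delta)=O(\sqrt{\Lambda/m})$ whenever $\delta\ge\zeta$.
\item[(F3)] Under any distribution, a subset of $\cH$ whose pairwise disagreement probabilities exceed $r\in(0,1]$ has size at most $e(d+1)(2e/r)^d\le(4e^2/r)^d$~\cite{haussler}.
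\item[(F4)] Let $\cE$ be a finite family of events and $\lambda=\ln(2|\cE|/\zeta)/m$. Bernstein's inequality gives, for all $E\in\cE$ and $0<s\le1$,
\[
|S(E)-\cD(E)|\le\sqrt{2\cD(E)\lambda}+\lambda\le s\,\cD(E)+2\lambda/s .
\]
\end{enumerate}

\paragraph{Simplifying assumptions.}
Let $\tau$ be any upper bound on $\opt_\cH(\cD)$. It appears only in the analysis. Fix $h^\star\in\cH$ with $\er_\cD(h^\star)\le\opt_\cH(\cD)+1/n$, and put
\[
R=p\sqrt{\tau\Lambda/n}+p^{-4}\Lambda/n .
\]
We assume that $p\le p_0$ for a sufficiently small universal constant $p_0$, since replacing $p$ by $p_0p$ affects only hidden constants. We also assume $n\ge p^{-4}\Lambda$, since otherwise $R>1$ and the claims are trivial. Set $m=\lfloor pn\rfloor$ and $\Delta=\Lambda/m=\Theta(\Lambda/(pn))$.

Our learner is Algorithm~\ref{alg:main}. It takes a base learner $\cA$ as a parameter.

\begin{algorithm}[ht]
\DontPrintSemicolon
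Set aside seven disjoint blocks $S_1,\dots,S_7$ of $m$ examples each.\;
$(A,f)\gets\textsc{Isolate}(S_1,\dots,S_7)$.\;
Run $\cA$ on those remaining examples that lie in $A$, and call the result $h_A$.\;
\Return{the classifier $h_S$ that equals $h_A$ on $A$ and $f$ elsewhere.}
\caption{\textsc{HardCore}$(S,\cH,\cA,p,\zeta)$}\label{alg:main}
\end{algorithm}

\subsection{Core algorithm}
The subroutine \textsc{Isolate} is Algorithm~\ref{alg:core}. The universal constants $c_\ell$ and $c_\beta$ are sufficiently large, and $p_0$ is chosen after them.

\begin{algorithm}[ht]
\DontPrintSemicolon
$f_0\gets\textsc{Crude}(S_1)$ and $\rho\gets20\,S_2(E_{f_0})+p^{-9}\Delta$.\;
Build the list $\cG$ of Lemma~\ref{lem:list} from $f_0,\rho,S_3,S_4$.\;
$\ell\gets c_\ell\Delta\ln(\rho/\Delta)$ and $\beta\gets c_\beta\sqrt{\rho\ell}/p$.\;
Let $g_0\in\cG$ minimize $S_5(E_{g_0})$, and set $A\gets\emptyset$.\;
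\While{for some $g\in\cG$, the set $B=\{g\ne g_0\}\setminus A$ has $S_6(B)\ge\beta$ and $S_6(B\cap E_{g_0})\ge(\frac12-2p)S_6(B)$}{
$A\gets A\cup B$.\;
}
Let $f\in\cG$ minimize $S_7(E_f\setminus A)$.\;
\Return{$(A,f)$.}
\caption{\textsc{Isolate}$(S_1,\dots,S_7)$}\label{alg:core}
\end{algorithm}

\paragraph{Analysis.}
The next lemma contains everything we need about \textsc{Isolate}. Write $(u)_+=\max\{u,0\}$.

\begin{lemma}\label{lem:isolate}
There is a number $b=O(p\tau+p^{-8}\Lambda/n)$ such that, with probability at least $1-\zeta$, either
\begin{equation}\label{eq:win}
\cD(A)+\cD(E_f\setminus A)\le\er_\cD(h^\star),
\end{equation}
or both of the following hold:
\begin{align}
\cD(A)&\le2\tau+b,\label{eq:mass}\\
\cD(E_f\setminus A)&\le\cD(E_{h^\star}\setminus A)+O(R)-p\big(\cD(\{h^\star\ne f\}\setminus A)-b\big)_+.\label{eq:outside}
\end{align}
\end{lemma}

Under~\eqref{eq:win}, the output is at least as good as $h^\star$, whatever it predicts on $A$. The negative term in~\eqref{eq:outside} is needed only in Section~\ref{sec:constant}. We first derive the upper bounds from the lemma, starting with the error inside $A$.

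\begin{observation}\label{obs:inside}
Fix a set $A$ satisfying~\eqref{eq:mass}. Let $\cA$ be a learner for a class $\cK$ that, given $N$ examples from any distribution, has excess error at most $\eps(N)$ with probability $1-\delta$. Assume $0\le\eps(N)\le\min\{1,O(\sqrt{\Lambda/N})\}$. Run $\cA$ on the examples in $A$ among $n'\in[(1-8p)n,n]$ fresh ones. With probability at least $1-\delta-\zeta$, its output satisfies
\[
\cD(E_{h_A}\cap A)\le\inf_{h\in\cK}\cD(E_h\cap A)+\frac1n\max_{N\le N_*}N\eps(N)+O(R),
\]
where $N_*$ is a deterministic number with $\sqrt{N_*}=\sqrt{2\tau n}+O(nR/\sqrt\Lambda)$.
\end{observation}

\begin{proof}
Let $a=\cD(A)$, which we may assume positive, and let $N$ count the fresh examples in $A$. Given $N$, these are independent draws from $\cD(\cdot\mid A)$. So with probability $1-\delta$, the left side exceeds the infimum by at most $a\eps(N)$.

By (F4), with probability $1-\zeta$ we have both $N\le(1+p)an+O(\Lambda/p)$ and $an'\le N+O(\sqrt{N\Lambda}+\Lambda)$. The first inequality and~\eqref{eq:mass} give $N\le N_*:=2\tau n+O(p\tau n+p^{-8}\Lambda)$, and $\sqrt{N_*}$ has the stated form. The second gives
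\[
a\eps(N)\le\frac{N\eps(N)+O(\Lambda)}{n'}\le\frac{N\eps(N)}n+O\left(\frac{p\sqrt{N_*\Lambda}+\Lambda}{n}\right)=\frac{N\eps(N)}n+O(R).\qedhere
\]
\end{proof}

Take $\cK=\cH$ and add~\eqref{eq:outside}. With probability at least $1-\delta-2\zeta$, Algorithm~\ref{alg:main} then satisfies
\begin{equation}\label{eq:master}
\er_\cD(h_S)\le\opt_\cH(\cD)+\frac1n\max_{N\le N_*}N\eps(N)+O(R).
\end{equation}
To use~\eqref{eq:master} with an optimal base learner, we need to compare different sample sizes.

\begin{observation}\label{obs:dilute}
For all integers $N,M\ge1$,
\[
N\eps_\cH(N,\delta+\zeta)\le M\eps_\cH(M,\delta)+O\big(\Lambda+\sqrt\Lambda\,(\sqrt N-\sqrt M)_+\big).
\]
\end{observation}

\begin{proof}
Let $\eps=\eps_\cH(N,\delta+\zeta)$, so that $\eps\le\min\{1,O(\sqrt{\Lambda/N})\}$. Let $s=C(\sqrt{N\Lambda}+\Lambda)$ for a large constant $C$, and let $k=\min\{N,M\}-s$. Then $(N-k)\eps=(s+(N-M)_+)\eps$ is within the claimed remainder. It remains to show $k\eps\le M\eps_\cH(M,\delta)$, and we may assume $k>0$.

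Let $\cD'$ draw from $\cD$ with probability $k/M$, and otherwise output a fixed point with a uniformly random label. The excess error of any classifier under $\cD'$ is $k/M$ times its excess error under $\cD$. Simulating $M$ examples from $\cD'$ uses a binomial number of examples from $\cD$, with mean $k\le N-s$. This number exceeds $N$ with probability at most $\zeta$. Running a learner for $M$ examples on the simulated sample shows $(k/M)\eps\le\eps_\cH(M,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\cA$ with failure probability $\delta+\zeta$ and $\eps(N)=\min\{1,\eps_\cH(N,\delta+\zeta)+1/N\}$, where $\eps(0)=1$. Observation~\ref{obs:dilute} gives
\[
\max_{N\le N_*}N\eps(N)\le M\eps_\cH(M,\delta)+O(nR).
\]
Since $M/n\le2\tau+1/n$, inequality~\eqref{eq:master} bounds the excess error by $2\tau\eps_\cH(M,\delta)+O(R)$ with probability $1-\delta-3\zeta$. Using $\zeta/3$ in place of $\zeta$ proves the second claim. The first follows by taking $p=\min\{p_0,(\Lambda/(\tau n))^{1/10}\}$.
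\end{proof}

For Theorem~\ref{thm:explicit} we use the standard chaining bound for ERM. Appendix~\ref{sec:erm} tracks its constants.

\begin{lemma}\label{lem:erm}
With probability at least $1-\delta$, ERM on $N$ examples has excess error at most
\[
2.472\sqrt{d/N}+\sqrt{2\ln(1/\delta)/N}+O\big(d\ln^2(e+N/d)/N\big).
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:explicit}]
Take $\tau=\opt_\cH(\cD)$ and $\zeta=10^{-8}\delta$, so that $\Lambda=O(d+\ln(1/\delta))$. Let $\cA$ be ERM, and let $\eps(N)$ be the bound of Lemma~\ref{lem:erm} at failure probability $\delta_1=\delta-2\zeta$, truncated at $1$. We have
\[
d\ln^2(e+N_*/d)=O(d+d^{3/4}N_*^{1/4})=O(d/p+p\sqrt{dN_*})=O(nR).
\]
By~\eqref{eq:master}, with probability $1-\delta$ the excess error is therefore at most
\[
2.472\sqrt{\frac{2\tau d}n}+2\sqrt{\frac{\tau\ln(1/\delta_1)}n}+O(R)\le3.497\sqrt{\frac{\tau d}n}+2\sqrt{\frac{\tau\ln(1/\delta)}n}+O(R).
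\]
Here we used $\ln(1/\delta_1)\le\ln(1/\delta)+4\cdot10^{-8}$ and $d\ge1$. Now run the algorithm with a sufficiently small constant multiple of $p$. The term $O(R)$ is then at most $10^{-3}p\sqrt{\tau(d+\ln(1/\delta))/n}+O(p^{-4}\Lambda/n)$, and the bound follows.
\end{proof}

\subsection{Isolating the hard region (proof of Lemma~\ref{lem:isolate})}
In the rest of this section, each use of (F1) or (F4) has failure probability $\zeta/100$. This changes $\Lambda$ only by a constant factor. We rely on two lemmas. The first describes the list.

\begin{lemma}\label{lem:list}
Fix a classifier $f_0$ and a number $\rho\ge2\Delta$. From $S_3$ and $S_4$ one can build a list $\cG\ni f_0$ that always satisfies $\ln|\cG|=O(\Lambda\ln(\rho/\Delta))$. If $\er_\cD(f_0)\le\rho$ and $\er_\cD(h^\star)\le\rho$, then with probability at least $1-\zeta/10$ some $g\in\cG$ has $\cD(E_g\setminus E_{h^\star})=O(\Delta)$.
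\end{lemma}

Put $z=\rho/\Delta$, so that $z\ge p^{-9}$. For $c_\ell$ large and $p_0$ small, the parameters of Algorithm~\ref{alg:core} satisfy
\begin{equation}\label{eq:params}
\frac{\ln|\cG|+\Lambda}{m}\le\ell\le p^8\rho,\qquad c_\beta p^{-5}\ell\le\beta\le c_\beta p^3\rho\le\rho .
\end{equation}
Indeed, $\ell/\rho=c_\ell(\ln z)/z\le z^{-8/9}\le p^8$, and the bounds on $\beta$ follow from this. The second lemma describes the loop.

\begin{lemma}\label{lem:peel}
Fix $\rho$ and $\cG$, and suppose $t:=\min_{g\in\cG}\er_\cD(g)\le\rho$. With probability at least $1-\zeta/10$ over $S_5,S_6,S_7$, we have $\cD(A)\le(2+O(p))t+O(\beta)$, and every $g\in\cG$ satisfies
\[
\cD(E_f\setminus A)\le\cD(E_g\setminus A)+O(\sqrt{\beta\ell})-p\big(\cD(\{g\ne f\}\setminus A)-4\beta\big)_+ .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
By (F1), $\er_\cD(f_0)=O(\tau+\Delta)$. By (F4) with $s=1/2$, we have $|S_2(E_{f_0})-\er_\cD(f_0)|\le\er_\cD(f_0)/2+O(\Delta)$. Hence
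\[
\er_\cD(f_0)\le\rho/10\qquad\text{and}\qquad\rho=O(\tau+p^{-10}\Lambda/n).
\]
Fix such $f_0$ and $\rho$. Since $f_0\in\cG$, we have $t\le\rho/10$, and Lemma~\ref{lem:peel} applies.

Suppose first that $\er_\cD(h^\star)>\rho$. Lemma~\ref{lem:peel} with $g=f_0$ gives
\[
\cD(A)+\cD(E_f\setminus A)\le(3+O(p))\rho/10+O(\beta)\le\rho,
\]
so~\eqref{eq:win} holds.

Suppose now that $\er_\cD(h^\star)\le\rho$, and take $g$ from Lemma~\ref{lem:list}. Then $t\le\tau+O(\Delta)$. Also $\beta=O(p^3\tau+p^{-7}\Lambda/n)$ by~\eqref{eq:params}. Thus~\eqref{eq:mass} holds for some $b\ge4\beta$ of the stated order.

Exactly one of $g$ and $h^\star$ errs where they differ, so
\[
\cD(E_{h^\star}\setminus A)-\cD(E_g\setminus A)\ge\cD(\{g\ne h^\star\}\setminus A)-2\cD(E_g\setminus E_{h^\star}).
\]
Combine this with Lemma~\ref{lem:peel} and the inclusion $\{h^\star\ne f\}\subseteq\{g\ne f\}\cup\{g\ne h^\star\}$. This yields~\eqref{eq:outside} with remainder $O(\sqrt{\beta\ell}+\Delta)$. Finally, $p^{-2}\le z^{2/9}$ and $\frac14+\frac29<\frac12$, so
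\[
\sqrt{\beta\ell}+\Delta=O\big(p^{-1/2}\Delta z^{1/4}\ln^{3/4}z\big)=O\big(p^{3/2}\Delta z^{1/2}\big)=O\big(p\sqrt{\rho\Lambda/n}\big)=O(R).\qedhere
\]
\end{proof}

\subsection{A short list of candidates (proof of Lemma~\ref{lem:list})}
For $h\in\cH$, let $B_h=\{x:h(x)\ne f_0(x)\}$. The family $\cB=\{B_h:h\in\cH\}$ has VC-dimension $d$. Let $C_h=E_{f_0}\cap B_h$ be the event that $h$ corrects a mistake of $f_0$. We first find a region of mass $O(\rho)$ that contains nearly all of $C_{h^\star}$, and then learn $B_{h^\star}$ inside it. Below, $c_1$ is a sufficiently large constant. If \textsc{Crude} is randomized, all runs within a stage share one fresh seed.

\paragraph{First stage.}
If $S_3(E_{f_0})>c_1\rho$, return $\cG=\{f_0\}$. Otherwise, add to the domain a point $*$ that belongs to no set of $\cB$. Mark each example of $S_3$ independently with probability $q=\Delta/\rho\le1/2$. For $h\in\cH$, form the sample $S_3^h$ by replacing each example $(x,y)$ with
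\[
\begin{cases}
(x,-1)&\text{if it is marked},\\
(x,+1)&\text{if it is unmarked and lies in }C_h,\\
(*,-1)&\text{otherwise}.
\end{cases}
\]
Run \textsc{Crude} for the class $\cB$ on each distinct sample $S_3^h$. Let $U_h\subseteq\cX$ be the set where its output predicts $1$.

\paragraph{Second stage.}
Consider each set $U$ from the first stage with $S_4(U)\le c_1\rho$. For each labeling of the points of $S_4$ by a member of $\{B\cap U:B\in\cB\}$, run \textsc{Crude} for this class, obtaining a set $T$. Add to $\cG$ the classifier that equals $-f_0$ on $T$ and $f_0$ elsewhere. Finally, add $f_0$ itself.

\paragraph{Size.}
The sample $S_3^h$ depends on $h$ only through its values on the at most $c_1\rho m$ examples in $E_{f_0}$. In the second stage, only the at most $c_1\rho m$ points in $U$ have labels that vary. Sauer's lemma gives $|\cG|\le1+(ec_1\rho m/d)^{2d}$. Since $d\le\Lambda\le\rho m$, we have $d\ln(ec_1\rho m/d)\le\Lambda\ln(ec_1\rho/\Delta)$. This proves the size bound.

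\paragraph{Correctness.}
Assume that $f_0$ and $h^\star$ have error at most $\rho$, so that $\cD(B_{h^\star})\le2\rho$. By (F4), the first stage does not abort. The sample $S_3^{h^\star}$ consists of independent draws from a fixed distribution. Under that distribution, $B_{h^\star}$ has error $q\cD(B_{h^\star})\le2\Delta$. So by (F1), the set $U=U_{h^\star}$ satisfies
\[
q\,\cD(U)+(1-q)\,\cD(C_{h^\star}\setminus U)=O(\Delta).
\]
It follows that $\cD(U)=O(\rho)$ and $\cD(C_{h^\star}\setminus U)=O(\Delta)$.

The set $U$ is independent of $S_4$, so by (F4) it is used in the second stage. The run with the labels of $B_{h^\star}\cap U$ is a realizable problem. By (F1), it returns a set $T$ with $\cD(T\triangle(B_{h^\star}\cap U))=O(\Delta)$. Let $g$ be the corresponding classifier.

Suppose that $g$ errs on $(x,y)$ and $h^\star$ does not. Then $x\in T\triangle B_{h^\star}$, so either $x\in T\triangle(B_{h^\star}\cap U)$ or $x\in B_{h^\star}\setminus U$. In the second case $f_0$ errs, and hence $(x,y)\in C_{h^\star}\setminus U$. Both events have probability $O(\Delta)$. \qed

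\subsection{Removing nearly balanced regions (proof of Lemma~\ref{lem:peel})}
By (F4) on $S_5$ with $s=p$,
\[
\er_\cD(g_0)\le(1+O(p))t+O(\ell/p)\le1.5\rho .
\]
Fix $g_0$, and put $K=\lceil6\rho/\beta\rceil\le7\rho/\beta$. Let $\cE$ consist of the events $W$ and $W\cap E_{g_0}$, where $W$ is one of the following: all of $\cX$; a union of at most $K$ sets $\{g\ne g_0\}$ with $g\in\cG$; or one set $\{g\ne g_0\}$ minus such a union. Then $\ln|\cE|=O(K(1+\ln|\cG|))$ and $K\ell\le7p^2\beta/c_\beta^2$. For $c_\beta$ large, (F4) gives
\begin{equation}\label{eq:dev}
|S_6(E)-\cD(E)|\le\frac p4\cD(E)+O\left(\frac{K\ell}p\right)\le\frac p4\big(\cD(E)+\beta\big)\qquad\text{for all }E\in\cE .
\end{equation}

\paragraph{The mass of $A$.}
By~\eqref{eq:dev}, $S_6(E_{g_0})\le2\rho$. The pieces added to $A$ are disjoint, and each contains more than $\beta/3$ of this empirical mass. So there are at most $K$ pieces, and $A\in\cE$. Summing the loop condition over the pieces gives $(\frac12-2p)S_6(A)\le S_6(E_{g_0})$. Together with~\eqref{eq:dev} and $\ell/p\le\beta$, this yields $\cD(A)\le(2+O(p))t+O(\beta)$.

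\paragraph{Outside $A$.}
For the final $A$ and each $g\in\cG$, put
\[
W_g=\{g\ne g_0\}\setminus A,\qquad w(g)=\cD(W_g),\qquad e(g)=\cD(E_g\setminus A).
\]
Then
\begin{equation}\label{eq:diff}
e(g)-e(g_0)=\cD(W_g)-2\cD(W_g\cap E_{g_0}).
\end{equation}
Suppose $w(g)>2\beta$. The deviations in~\eqref{eq:dev} for $W_g$ and $W_g\cap E_{g_0}$ are then at most $pw(g)/2$. In particular, $S_6(W_g)\ge\beta$. Since the loop has ended, its second condition fails for $g$. Therefore
\[
\cD(W_g\cap E_{g_0})\le(\tfrac12-2p)(1+\tfrac p2)w(g)+\tfrac p2w(g)\le(\tfrac12-p)w(g).
\]
By~\eqref{eq:diff}, we obtain
\begin{equation}\label{eq:margin}
e(g)-e(g_0)\ge2p\,w(g)\qquad\text{whenever }w(g)>2\beta .
\end{equation}

Now apply (F4) on $S_7$ to the events in~\eqref{eq:diff}. For every $g$, the empirical version of $e(g)-e(g_0)$ is within $O(\sqrt{w(g)\ell}+\ell)$ of its true value. If $w(g)>2\beta$, this deviation is below $pw(g)$ by~\eqref{eq:params}, so $g$ is empirically worse than $g_0$. Hence $w(f)\le2\beta$, and $\cD(\{g\ne f\}\setminus A)\le w(g)+2\beta$ for every $g$.

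If $w(g)\le2\beta$, the choice of $f$ gives $e(f)\le e(g)+O(\sqrt{\beta\ell})$, and the positive part in the lemma is zero. If $w(g)>2\beta$, the same bound for $g_0$, combined with~\eqref{eq:margin}, gives $e(f)\le e(g)+O(\sqrt{\beta\ell})-2pw(g)$. The claim holds in both cases. \qed

\section{Lower Bound for All Learners}
We prove Theorem~\ref{thm:lower} by turning a learner for $\cH$ at level $\tau$ into an unrestricted learner for $\cF$. Let all members of $\cF$ predict $y_0$ at the point $x_0$.

Put $s=C\sqrt{\Lambda/M}$ for a large constant $C$. If $s>1/4$, then $\tau=O(\Lambda/n)$ and there is nothing to prove. Otherwise let $q=2\tau/(1+4s)$. Take a learner $\cA$ for $\cH$ that uses $n$ examples and has excess error at most $\eps$ with probability $1-\delta$ whenever $\opt_\cH\le\tau$.

Given $M$ examples from an arbitrary distribution $\cD'$, proceed as follows.
\begin{enumerate}
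\item If every member of $\cF$ has empirical error above $1/2+s$, output $-h$ for some $h\in\cF$.
\item Otherwise, simulate $n$ examples from the distribution $\cD$ that draws from $\cD'$ with probability $q$ and equals $(x_0,y_0)$ with probability $1-q$. Run $\cA$ on them.
\end{enumerate}
By (F2), all empirical errors are within $s$ of the true ones, except with probability $\zeta/2$. The simulation needs a binomial number of examples from $\cD'$, with mean $nq\le(1-2s)M$. It therefore runs out with probability at most $\zeta/2$. Assume that neither failure occurs.

In the first branch, $\er_{\cD'}(-h)\le1/2\le\opt_\cF(\cD')$, so the excess error is at most $0$. The second branch can be reached only if $\opt_\cF(\cD')\le1/2+2s$. For such $\cD'$ we have $\opt_\cH(\cD)\le q\opt_\cF(\cD')\le\tau$, so the guarantee of $\cA$ applies. Outside a further event of probability $\delta$, its output $g$ satisfies
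\[
q\big(\er_{\cD'}(g)-\opt_\cF(\cD')\big)\le\er_\cD(g)-\opt_\cH(\cD)\le\eps .
\]
A union bound now gives $q\,\eps_\cF(M,\delta+\zeta)\le\eps_\cH(n,\delta;\tau)$. Finally,
\[
(2\tau-q)\,\eps_\cF(M,\delta+\zeta)\le8\tau s\cdot O(\sqrt{\Lambda/M})=O(\Lambda/n).
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{The Exact Constant for Every Class}\label{sec:constant}
A finite class $\cF$ divides $\cX$ into \emph{cells} $1,\dots,k$, the maximal sets on which every member of $\cF$ is constant. We view each $h\in\cF$ as a vector in $\{-1,1\}^k$.

For $\mu\in(0,\infty)^k$, consider the following problem. We observe $Z\sim\cN(\theta,\diag\mu)$ with $\theta\in\mathbb R^k$ unknown, choose $s\in\{-1,1\}^k$, and suffer
\[
\reg(\theta,s)=\tfrac12\Big(\max_{h\in\cF}\langle\theta,h\rangle-\langle\theta,s\rangle\Big).
\]
Let $v_\cF(\mu,\delta)$ be the infimum of those $v\ge0$ for which some randomized rule has $\Pr[\reg(\theta,s)>v]\le\delta$ for all $\theta$. Rescaling shows that $v_\cF(c\mu,\delta)=\sqrt c\,v_\cF(\mu,\delta)$. Define
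\[
v_\cF(\delta)=\sup_{\mu_1+\dots+\mu_k=1}v_\cF(\mu,\delta),\qquad
\kappa_\cH(\delta)=\sup\{v_\cF(\delta):\cF\subseteq\cH\text{ finite and anchored}\}.
\]
The next two lemmas concern unrestricted learning. They are proved in Appendices~\ref{sec:gauss} and~\ref{sec:finite}.

\begin{lemma}\label{lem:gauss}
For finite $\cF$ and $\delta,\gamma\in(0,1)$,
\[
\limsup_{N\to\infty}\sqrt N\eps_\cF(N,\delta+\gamma)\le v_\cF(\delta)\le\liminf_{N\to\infty}\sqrt N\eps_\cF(N,\delta).
\]
The first inequality holds uniformly over classes of bounded cardinality.
\end{lemma}

Together with (F2), this shows that $v_\cF(\delta)=O(\sqrt{d+\ln(1/\delta)})$ when $\cF$ has VC-dimension at most $d$. In particular, $\kappa_\cH$ is finite.

\begin{lemma}\label{lem:finite}
For every $d$ and all $\delta,\gamma\in(0,1)$, there are $J$ and $N_0$ such that every nonempty class $\cK$ of VC-dimension at most $d$ satisfies, for $N\ge N_0$,
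\[
\sqrt N\eps_\cK(N,\delta+\gamma)\le\sup\{v_\cF(\delta):\cF\subseteq\cK,\ 1\le|\cF|\le J\}+\gamma .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Write $\tau=\tau_n$. For each finite anchored $\cF\subseteq\cH$ and each small $\zeta$, Theorem~\ref{thm:lower} and Lemma~\ref{lem:gauss} give
\[
\eps_\cH(n,\delta;\tau)\ge\big(v_\cF(\delta+\zeta)-o(1)\big)\sqrt{2\tau/n}.
\]
Taking the supremum over $\cF$ and letting $\zeta\to0$ proves the lower bound.

For the upper bound, fix $c>0$ with $\tau\le1/2-c$ for all large $n$. Fix a small $\gamma>0$, and put $\delta_0=\delta-4\gamma$ and $\zeta=\gamma$. Take $J$ and $N_0$ from Lemma~\ref{lem:finite} for $(d,\delta_0,\gamma)$, and let $\eta=c/(2J)$. Fix $p$ so small that $b\le\eta/4$ in Lemma~\ref{lem:isolate} for all large $n$. Below, hidden constants may depend on $d,\delta,\gamma$ but not on $p$. All $o(1)$ terms are uniform in $\cD$.

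Run \textsc{Isolate} to obtain $(A,f)$. From an eighth block of $m$ examples, compute the empirical versions $\hat w,\hat a$ of
\[
w(h)=\cD(\{h\ne f\}\setminus A)\qquad\text{and}\qquad a(h)=\cD(E_h\cap A).
\]
By (F2), with probability $1-o(1)$ they are accurate to within $o(1)$ for all $h\in\cH$. Let $\cK=\{h\in\cH:\hat w(h)\le\eta\}$, and let $\hat h$ minimize $\hat a$ over $\cH$. We predict with $f$ outside $A$. On $A$ there are two branches.
\begin{enumerate}
\item If $\hat a(h)\ge\hat a(\hat h)+p\eta/4$ for all $h\in\cK$, and in particular if $\cK$ is empty, we use $\hat h$.
\item Otherwise, we run a learner for $\cK$ on the remaining examples in $A$. We choose one with failure probability $\delta_0+\gamma$ and $\eps(N)=\min\{1,\eps_\cK(N,\delta_0+\gamma)+1/N\}$.
\end{enumerate}

If~\eqref{eq:win} holds we are done, so assume~\eqref{eq:mass} and~\eqref{eq:outside}. Then $\cD(\cX\setminus A)\ge c$. Take at most $J$ members of $\cK$. The points outside $A$ where one of them differs from $f$ have mass at most $J(\eta+o(1))<c$. So they all agree with $f$ at some point, and they form an anchored class. Lemma~\ref{lem:finite} thus gives $N\eps(N)\le(\kappa_\cH(\delta_0)+\gamma)\sqrt N+N_0+1$ for all $N$. By Observation~\ref{obs:inside}, the error on $A$ in the second branch is at most $\inf_{h\in\cK}a(h)+u_n$, where
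\[
u_n=\big(\kappa_\cH(\delta_0)+\gamma+O(p)+o(1)\big)\sqrt{2\tau/n}=o(1).
\]
Here we used $R=(O(p)+o(1))\sqrt{\tau/n}$. We now compare our classifier with $h^\star$, for large $n$.
\begin{itemize}
\item Suppose $h^\star\notin\cK$. Then $w(h^\star)\ge\eta-o(1)$, so by~\eqref{eq:outside} we gain at least $p\eta/2$ outside $A$. On $A$ we lose at most $p\eta/4+o(1)$ in either branch.
\item Suppose $h^\star\in\cK$ and the first branch is taken. We gain $p\eta/4-o(1)$ on $A$, and lose at most $O(R)=o(1)$ outside $A$.
\item Suppose $h^\star\in\cK$ and the second branch is taken. We lose at most $u_n+O(R)$ in total.
\end{itemize}
In every case the excess error is at most $u_n+O(R)$. The failure probabilities sum to at most $\gamma+o(1)+(\delta_0+2\gamma)\le\delta$. Letting $p\to0$ gives
\[
\limsup_{n\to\infty}\frac{\eps_\cH(n,\delta;\tau)}{\sqrt{2\tau/n}}\le\kappa_\cH(\delta-4\gamma)+\gamma .
\]
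Now let $\gamma\to0$.
\end{proof}

\paragraph{Sharpness in Theorem~\ref{thm:explicit}.}
Let $\cX=\{x_1,x_2\}$, and let $\cH$ consist of two hypotheses that differ only at $x_1$. Let $\delta<1/2$ and $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function.

Choosing the hypothesis whose first coordinate has the sign of $Z_1$ shows $v_\cH(\mu,\delta)\le z_\delta\sqrt{\mu_1}$. Conversely, for one of the two vectors $\theta=(\pm v,0)$, any rule chooses the wrong first coordinate with probability at least $\Phi(-v/\sqrt{\mu_1})$, and then suffers $v$. Hence $v_\cH(\mu,\delta)=z_\delta\sqrt{\mu_1}$ and $\kappa_\cH(\delta)=z_\delta$. Theorem~\ref{thm:constant} gives, for fixed $0<\tau<1/2$,
\[
\eps_\cH(n,\delta;\tau)\sim z_\delta\sqrt{2\tau/n}.
\]
Since $z_\delta\sim\sqrt{2\ln(1/\delta)}$ as $\delta\to0$, the coefficient of $\sqrt{\tau\ln(1/\delta)/n}$ cannot be below $2$. This completes the proof of Theorem~\ref{thm:explicit}.

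The same two-point argument gives $v_\cF(\delta)\ge z_\delta$ for any pair $\cF$ of distinct hypotheses. Any three hypotheses contain an anchored pair, so $\kappa_\cH(\delta)\ge z_\delta>0$ whenever $|\cH|\ge3$.

\section{Conclusion and Open Problems}
To leading order, the excess error at level $\tau$ can be confined to a region of mass $2\tau$, and this region can be found from a vanishing fraction of the sample. This determines the leading term of the optimal bound.

Three questions remain. First, we have not evaluated the supremum of $\kappa_\cH$ over classes of VC-dimension $d$, and we do not claim that the coefficient $3.5$ is optimal. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, this is now a question about unrestricted agnostic learning alone. Second, can the remainder in Theorem~\ref{thm:upper} be lowered to the $O(\Lambda/n)$ of Theorem~\ref{thm:lower}? Third, our list can have size exponential in $\Lambda$. Can the same leading term be reached with polynomially many calls to ERM and the base learner?

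\begin{thebibliography}{99}
\bibitem{ahv} J.~Asilis, M.~M. H{\o}gsgaard, and G.~Velegkas. On agnostic PAC learning in the small error regime. In \emph{NeurIPS}, 2025. arXiv:2502.09496.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bz} O.~Bousquet and N.~Zhivotovskiy. Fast classification rates without standard margin assumptions. \emph{Information and Inference}, 10(4):1389--1421, 2021.
\bibitem{dgl} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{feldman} V.~Feldman. Distribution-specific agnostic boosting. arXiv:0909.2927, 2009.
\bibitem{hanneke} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17(38):1--15, 2016.
\bibitem{hlz} S.~Hanneke, K.~G. Larsen, and N.~Zhivotovskiy. Revisiting agnostic PAC learning. In \emph{FOCS}, 2024. arXiv:2407.19777.
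\bibitem{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.
\bibitem{holenstein} T.~Holenstein. Key agreement from weak bit agreement. In \emph{STOC}, 2005.
\bibitem{hklm} M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.
\bibitem{impagliazzo} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{FOCS}, 1995.
\bibitem{kp} A.~Kontorovich and I.~Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. \emph{Annals of Statistics}, 47(5):2822--2854, 2019.
\bibitem{larsen} K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.
\bibitem{lls} Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62:516--527, 2001.
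\bibitem{mqz} M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{rz} D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{valiant} L.~G. Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27(11):1134--1142, 1984.
\bibitem{vc} V.~Vapnik and A.~Chervonenkis. \emph{Theory of Pattern Recognition}. Nauka, 1974.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Constants for ERM (proof of Lemma~\ref{lem:erm})}\label{sec:erm}
We may assume $N\ge d$. Let $X_h=\cD(E_h)-S(E_h)$, and fix $h^\star$ whose error is within $1/N$ of optimal. The excess error of ERM is at most $1/N+\sup_h(X_h-X_{h^\star})$. Changing one example moves this supremum by at most $2/N$. By McDiarmid's inequality, with probability $1-\delta$ the supremum is at most $\E\sup_hX_h+\sqrt{2\ln(1/\delta)/N}$.

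Let $r_j=e^{-3-4j}$ for $j\ge1$, and let $k$ be the first index with $r_k\le d/N$. Then $k=O(\ln(e+N/d))$. Let $\cH_j\subseteq\cH$ be a maximal set with pairwise disagreement probabilities above $r_j$. By (F3), $\ln|\cH_j|\le(6.4+4j)d$. Link each $h\in\cH$ to a member of $\cH_k$ within distance $r_k$, and each member of $\cH_{j+1}$ to a member of $\cH_j$ within distance $r_j$.

We use the maximal inequalities for sub-Gaussian and sub-gamma variables~\cite[Section 2.5]{blm}. The first gives $\E\max_{h\in\cH_1}X_h\le\sqrt{5.2\,d/N}$. There are $|\cH_{j+1}|$ links from $\cH_{j+1}$ to $\cH_j$. The increment of $X$ along each is an average of $N$ independent, bounded, centered variables of variance at most $r_j$. So the expected maximum of these increments is at most
\[
\sqrt{2r_j(10.4+4j)d/N}+O(jd/N).
\]
The coefficient of $\sqrt{d/N}$ here is below $0.1621$ for $j=1$, and consecutive coefficients have ratio below $0.153$. The total coefficient is therefore at most $\sqrt{5.2}+0.1621/0.847<2.472$. The terms $O(jd/N)$ sum to $O(k^2d/N)$.

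Finally, the increment from $h$ to its link in $\cH_k$ is at most $d/N+\sup S(\{h'\ne h''\})$. Here the supremum is over pairs in $\cH$ with disagreement probability at most $d/N$. By (F2) with $r=d/N$, integrated over $\zeta$, its expectation is $O(d\ln(e+N/d)/N)$. \qed

\subsection{The Gaussian limit (proof of Lemma~\ref{lem:gauss})}\label{sec:gauss}
For an example $(x,y)$, let $\phi(x,y)\in\mathbb R^k$ be $y$ times the indicator vector of the cell of $x$. Let $\nu=\E\phi$. A classifier that is constant on cells, with values $s$, has excess error exactly $\reg(\nu,s)$.

\paragraph{First inequality.}
Fix $\eta>0$, and let $\pi$ be the vector of cell masses. Use $\lceil\sqrt N\rceil$ examples to compute empirical estimates $\hat\pi$ and $\hat\nu$. By Chebyshev's inequality, all their coordinates are accurate to within $N^{-1/8}$ with probability $1-o(1)$, uniformly in $\cD$. Condition on such estimates.

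Let $\mu_i$ be the least multiple of $\eta$ that is at least $\hat\pi_i+\eta$. Then $\sum_i\mu_i\le1+2k\eta$. From the other $N'$ examples, form $W=N'^{-1/2}\sum_j\phi(x_j,y_j)$. It has mean $\theta=\sqrt{N'}\nu$ and covariance $\diag\pi-\nu\nu^{\mathsf T}$. Let $Z$ be $W$ plus an independent centered Gaussian vector with covariance $\diag(\mu-\hat\pi)+\hat\nu\hat\nu^{\mathsf T}\succeq\eta I$.

We claim that the total variation distance between the law of $Z$ and $\cN(\theta,\diag\mu)$ tends to $0$, uniformly over $\cD$ and over accurate estimates. If not, take a violating sequence, and pass to a subsequence on which $\pi$ and $\nu$ converge and $\mu$ is constant. By the Lindeberg central limit theorem, $W-\theta$ converges in law to a centered Gaussian with the limiting covariance. The densities of the added Gaussian vectors converge uniformly to a bounded continuous density. Hence the density of $Z-\theta$ converges pointwise to that of $\cN(0,\diag\mu)$. Scheff\'e's lemma gives a contradiction.

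Apply to $Z$ a rule for the Gaussian problem with threshold $v_\cF(\mu,\delta)+\eta$, and output the corresponding classifier. With probability $1-\delta-o(1)$, its excess error is at most $(\sqrt{1+2k\eta}\,v_\cF(\delta)+\eta)/\sqrt{N'}$. Letting $\eta\to0$ proves the inequality. This learner sees only cells and labels, and classes of bounded cardinality have finitely many cell structures. Uniformity follows.

\paragraph{Second inequality.}
Suppose $\sqrt N\eps_\cF(N,\delta)<v$ for infinitely many $N$, and fix learners witnessing this. Fix a positive probability vector $\mu$ and one point $x_i$ in each cell. For $\theta\in\mathbb R^k$ and large $N$, let $\cD_\theta$ give mass $(\mu_i+y\theta_i/\sqrt N)/2$ to $(x_i,y)$. Let $s_N$ be the learner's vector of predictions at $x_1,\dots,x_k$. Under $\cD_\theta$ we have $\Pr[\reg(\theta,s_N)>v]\le\delta$.

Let $W_N$ be $N^{-1/2}$ times the sum of $\phi$ over the sample. Under $\cD_0$, a subsequence of $(W_N,s_N)$ converges in law to a pair $(Z,s)$ with $Z\sim\cN(0,\diag\mu)$. A Taylor expansion shows that the likelihood ratio of $\cD_\theta^N$ to $\cD_0^N$ is $L_\theta(W_N)e^{o_P(1)}$, where
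\[
L_\theta(z)=\exp\Big(\sum_i\frac{\theta_iz_i}{\mu_i}-\sum_i\frac{\theta_i^2}{2\mu_i}\Big)
\]
is the density of $\cN(\theta,\diag\mu)$ with respect to $\cN(0,\diag\mu)$. Since $s_N$ takes finitely many values, Fatou's lemma for convergence in law gives
\[
\E\big[L_\theta(Z)\,\mathbf 1\{\reg(\theta,s)>v\}\big]\le\delta\qquad\text{for every }\theta .
\]
The left side is the failure probability, at $\theta$, of the rule that draws $s$ from its conditional law given $Z$. Hence $v_\cF(\mu,\delta)\le v$. \qed

\subsection{Reduction to finite subclasses (proof of Lemma~\ref{lem:finite})}\label{sec:finite}
We choose small constants $\lambda$ and $r$ below, and put $J=\lceil(4e^2/r)^d\rceil$. All $o(\cdot)$ terms are uniform in $\cK$ and $\cD$.

On the first $\lceil\lambda N\rceil$ examples, take a maximal subset of $\cK$ with pairwise empirical disagreement above $r$. By (F3), it has at most $J$ members, which we call centers. Partition $\cK$ by assigning each hypothesis to a center within empirical distance $r$. By (F2), with probability $1-o(1)$ every hypothesis is within true distance $2r$ of its center.

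On the next $\lceil\lambda N\rceil$ examples, run ERM inside each part, and let $\cF$ be the set of outputs. Consider the part containing a fixed hypothesis whose error is within $1/N$ of optimal, and let $h_0$ be its center. Apply (F2) to the events $E_h\setminus E_{h_0}$ and $E_{h_0}\setminus E_h$ for $h$ in this part. With probability $1-\gamma/4$,
\[
\opt_\cF(\cD)\le\opt_\cK(\cD)+O\left(\sqrt{\frac{r(d\ln(e/r)+\ln(1/\gamma))}{\lambda N}}\right)+o(N^{-1/2}).
\]

On the remaining examples, run the learner for $\cF$ from Lemma~\ref{lem:gauss}. With probability $1-\delta-\gamma/2$, its error exceeds $\opt_\cF(\cD)$ by at most $(v_\cF(\delta)+o(1))/\sqrt{(1-2\lambda)N}$.

Since $v_\cF(\delta)=O(\sqrt{d+\ln(1/\delta)})$, we can choose $\lambda$ so that this last bound is at most $(v_\cF(\delta)+\gamma/2)/\sqrt N$ for large $N$. We then choose $r$ so that $\opt_\cF(\cD)-\opt_\cK(\cD)\le\gamma/(2\sqrt N)$ for large $N$. The total failure probability is at most $\delta+\gamma$. \qed

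\end{document}
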